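# Can One Tool-Building Policy Suit Every Demand Regime?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can either patch a task or pay for a reusable tool should build early under some demand profiles and wait under others. We ask whether it can learn which to do while serving a single task stream. We use the separable stochastic-admission model. Task types are i.i.d. from an arbitrary unknown distribution, the horizon $T$ is known, and all types share known costs and a known admission probability. The benchmark is the best policy that is told the demand probabilities but not which type has which. We give one policy whose cost exceeds this benchmark by $O(D/\log D)$ on every distribution, where $D$ is the expected number of distinct types. Its cost ratio is therefore $1+O(1/\log D)$. If a build costs more than it saves on the current task, no policy improves this order at any scale of $D$. The minimax regret is then $\Theta(T/\log T)$, whereas every fixed rule that treats types in isolation can lose $\Omega(T)$. Constants depend only on the costs and the admission probability.

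## 1 Introduction

A reusable tool is a bet on recurrence. Anonymous (2026) formalizes this bet as a patch–reuse–build problem in which builds may fail admission and be retried. When demand is known, the sign of a one-line score gives the optimal action. When it is unknown, their controller, Demand-Sensitive Acquisition (DSA), uses a posterior mean in that score.

Two of their findings suggest a further question. First, the ranking of policies depends on the regime: DSA beats building at first sight on their heavy-tailed fixed-count profile and loses on their balanced one. Second, their Proposition 5 shows that waiting can be better even when the posterior-mean score is positive. The value of waiting depends on the shape of demand, and that shape is unknown. *Can an agent learn it from the other task types in time to use it?*

A rare type appears only a few times, so its own probability cannot be learned. With many types, however, the *histogram* of probabilities might be. The difficulty is that all types share one clock. An early decision depends on what would happen if the agent waited until the horizon, and no type has yet been observed for that long.

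**Summary of Contributions.** We work with i.i.d. demand, a known horizon, and known parameters common to all types. We compare against the best label-blind policy for the true distribution.

**(1) Discovery-Curve Acquisition (DCA).** We give a policy that learns the histogram only from the times at which new types appear. On every distribution its regret is $O(D/\log D)$ (Theorem 1). It is not told $D$, a support size, or a tail exponent.

**(2) A matching lower bound.** For every nontrivial choice of costs and admission probability, and at every large scale of $D$, every policy has regret $\Omega(D/\log D)$ on some distribution (Theorem 2).

**(3) The gap of local rules.** Every fixed rule that looks only at the arriving type's own history has worst-case regret $\Omega(T)$ (Proposition 4).

So the demand regime need not be known in advance, but the price of learning it vanishes only logarithmically. Section 3 gives the model, Section 4 the policy, and Section 5 the results. Appendix A contains the proofs.

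## 2 Related Work

**Tool acquisition and rent-or-buy.** Anonymous (2026) solves the separable model for known demand and proves no optimality guarantee for a policy that learns demand. Xu et al. (2026) obtain regret bounds for generating actions under a parametric loss on a continuous context space. Diakonikolas et al. (2021) learn ski-rental rules from samples of completed seasons. Here every season is still running when the agent decides. Cache admission based on an item's count and age is a related control problem, which Leconte et al. (2016) study with a given popularity model.

**Competing with a histogram oracle.** Our benchmark comes from compound decision theory (Robbins, 1951; Greenshtein & Ritov, 2009). The closest results concern estimating a distribution. Orlitsky & Suresh (2015) and Valiant & Valiant (2016) compete with an oracle that knows the histogram, and Han et al. (2025) obtain the optimal, polynomially small KL regret up to logarithms. We borrow their plan of fitting a histogram and comparing the oracle with a separable rule. Those estimators act after all data have arrived. To our knowledge, the rate for concurrent, irreversible purchases was not known. We determine it up to constants, on countable alphabets, and it is logarithmic.

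**Extrapolating discoveries.** Predicting the number of new types goes back to Good & Toulmin (1956). From $n$ samples it is possible up to a horizon of order $n\log n$ (Orlitsky et al., 2016; Valiant & Valiant, 2016), and Polyanskiy & Wu (2019) find the polynomial rates by complex analysis. Our Lemma 8 is a bound of this kind, and our lower bound uses moment matching as in Wu & Yang (2019). We do not claim these techniques as new. The additional work is to carry extrapolation error through a nonlinear stopping problem without losing a factor in the rate, and to control an oracle that may couple its decisions across types.

## 3 Problem Setup

### 3.1 Problem Formulation

**Assumption 1 (Separable admission with unknown demand).** *Types $X_1,\dots,X_T$ are i.i.d. from an unknown distribution $p$ on a countable set. On an arrival of an inactive type, the agent patches or makes one build attempt. An attempt costs $b$, has mean current saving $\rho<b$, and is admitted with probability $q\in(0,1]$. Attempt outcomes are independent of the tasks and of one another. Admission activates the type, and reuse then saves $s>0$ on each later arrival. The values $T,b,\rho,q,s$ are known and do not depend on the type.*

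If $b\le\rho$, always attempting is optimal and there is nothing to learn. Active types are always served by reuse. We measure cost relative to reuse, in units of $s$:

- reuse costs $0$;
- a patch costs $1$;
- an attempt costs $1+c$ on average, where $c=(b-\rho)/s>0$.

Let $J(\pi,p)$ be the expected total cost of policy $\pi$.

### 3.2 Key Quantities

**Definition 1 (Benchmark).** *A possibly randomized policy is* label-blind *if it depends on the tasks only through their pattern, that is, through which tasks have equal types. Let $\mathrm{OPT}(p)$ be the infimum of $J(\pi,p)$ over label-blind policies, and let $\mathrm{Reg}(\pi,p)=J(\pi,p)-\mathrm{OPT}(p)$.*

The benchmark policy may be tailored to $p$ and may use the entire pattern. It competes with every symmetric prior, every build-after-$k$ rule, and every retry schedule.

**Definition 2 (Discovery curve).** *Let $N_t$ be the number of distinct types among the first $t$ tasks. Put $D_p(t)=\mathbb E N_t=\sum_j[1-(1-p_j)^t]$ and $D=D_p(T)$.*

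Let $\Lambda=(1+c)/q>1$. Define the *reward*
$$R=\Lambda\cdot\#\{\text{types seen and still inactive after period }T\}-\#\{\text{patches}\}.$$
Each attempt costs $q\Lambda$ and activates a type with probability $q$. Hence
$$J(\pi,p)=\Lambda D-\mathbb E R. \tag{1}$$
Every first arrival costs at least $1$, and always attempting gives $R\ge0$. So $D\le \mathrm{OPT}(p)\le\Lambda D$.

**Scope.** We do not model overlapping tools, type-dependent costs, or unknown admission probabilities. The guarantees are statistical: we do not bound running time or optimize constants.

## 4 Method

### 4.1 A Score That Includes Waiting

For $1\le k\le t\le T$, put
$$w(k,t)=\sum_j p_j^k(1-p_j)^{t-k}.$$
Fix a count cap $K\ge1$. Set $Y_K(k,t)=0$ for $k>K$. For $k\le K$, set $Y_K(k,T)=\Lambda w(k,T)$ and
$$Y_K(k,t)=Y_K(k,t+1)+\max\{Y_K(k+1,t+1)-w(k+1,t+1),\ (1-q)Y_K(k+1,t+1)\}. \tag{2}$$
The ratio $y_K=Y_K/w$ is the best future reward of an inactive type seen $k$ times by period $t$, with the histogram as prior and rewards cut off beyond count $K$. Patching is worth $y_K-1$ and attempting is worth $(1-q)y_K$. An attempt is therefore preferred when the score
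$$S_K(k,t)=w(k,t)-qY_K(k,t)$$
is nonnegative.

### 4.2 Controller

DCA evaluates this score at the least diverse distribution that fits the discoveries so far.

**Algorithm 1: Discovery-Curve Acquisition**

1. Let $L$ be the largest integer $i\ge2$ with $N_{\lceil T/i\rceil}\ge e^i$, or $L=1$ if there is none. Put $t_0=\lceil T/L\rceil$, $K=\lceil L^{1/4}\rceil$ and $\eta=N_{t_0}^{4/5}$. Through period $t_0$, attempt on every inactive arrival.
2. At $t>t_0$, suppose an inactive type arrives for the $k$-th time. Attempt if any of the following holds:
   - the type was first seen by period $t_0$;
   - $k>K$;
   - $k\ge2$ and $t\le T/\sqrt L$.
3. Otherwise consider all distributions $p'$ with $|D_{p'}(u)-N_u|\le\eta$ for every $u\le t$. If there are none, attempt. If there are some, choose one, $\hat p$, for which $D_{\hat p}(T)$ is within $1$ of the infimum. Attempt exactly when the score $\hat S_K(k,t)$ computed from $\hat p$ is nonnegative.

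Larger values of $i$ are tested earlier, so $t_0$ is a stopping time and $L$ is known at $t_0$. We fix one choice of $\hat p$ for each observed curve, which makes DCA label-blind.

## 5 Theory

Throughout, $C$ and $\gamma$ denote positive constants that depend only on $(c,q)$ and may change between occurrences.

### 5.1 Instance-Optimal Acquisition

**Theorem 1.** *Under Assumption 1, for every $T$ and $p$,*
$$\mathrm{Reg}(\mathrm{DCA},p)\le \frac{CD}{\log(e+D)},\qquad\text{and hence}\qquad J(\mathrm{DCA},p)\le\Big(1+\frac{C}{\log(e+D)}\Big)\mathrm{OPT}(p).$$

**Why the rate is logarithmic.** Building for every type that arrives in the first $T/\log D$ periods loses only $O(D/\log D)$, because few rare types arrive that early. At a later time $t$, the discovery curve can be extrapolated to the horizon with relative error $D^{-\gamma t/T}$. Averaging this error over $t$ again gives $1/\log D$.

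The dynamic program can amplify the error by a factor exponential in $K$. To avoid this loss, DCA builds on all early repeats, and the analysis uses a cap that grows with $t$ for first arrivals.

### 5.2 A Matching Lower Bound

**Theorem 2.** *Under Assumption 1, there is $n_0=n_0(c,q)$ with the following property. For all integers $n_0\le n\le T$ and every policy $\pi$, label-blind or not, some finitely supported $p$ satisfies $\gamma n\le D\le2n$ and*
$$\mathrm{Reg}(\pi,p)\ge\gamma n/\log n .$$

Since $D\le T$, taking $n=T$ gives the minimax rate.

**Corollary 3.** *For fixed $c>0$ and $q\in(0,1]$, $\ \inf_\pi\sup_p\mathrm{Reg}(\pi,p)=\Theta(T/\log T)$.*

**Interpretation.** The posterior-mean recurrence at count $k$ is $w(k+1,t+1)/w(k,t)$. It is determined by the expected discovery curve up to period $t+1$, so it needs only one step of extrapolation. The value of waiting depends on the curve up to period $T$. The proof constructs two demand regimes that are indistinguishable for $\Theta(T/\log n)$ periods and call for opposite actions on new types.

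### 5.3 The Gap of Local Rules

Call a label-blind policy *local* if each action depends only on $T$, the current period, the arriving type's own history, and independent randomness. Build First is local. So is the posterior-mean score with known quality and a fixed symmetric Dirichlet prior.

**Proposition 4.** *Under Assumption 1, for all large $T$ and every local policy $\pi$, some uniform distribution $p$ on at most $CT$ types has $\mathrm{Reg}(\pi,p)\ge\gamma T$.*

## 6 Conclusion

In the separable model with common known parameters, one policy matches the best label-blind policy on every demand distribution up to a factor $1+O(1/\log D)$. This order cannot be improved.

**Potential extensions.** The hard instances use carefully matched moments, so faster rates may hold for smooth families such as Zipf laws. The dependence on $(c,q)$, efficient computation of $\hat p$, and type-dependent admission probabilities remain open.

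## Appendix A: Proofs

### A.1 Notation and Basic Bounds

Write $\ell=\log D$, and let $n_j(t)$ count arrivals of type $j$ through period $t$. "Large" means larger than a constant depending on $(c,q)$. We assume that $p$ is not a point mass, which holds whenever $D>1$. Then $w(k,t)>0$.

Put $g(y)=\max\{y-1,(1-q)y\}$ and $\theta=1-1/\Lambda$. The function $g$ is increasing and $1$-Lipschitz, and $0\le g(y)\le\theta y$ on $[0,\Lambda]$. Backward induction on $m$ gives the following hindsight bound for every policy.

**(H)** *Condition on the whole task sequence and on the history so far. If a type that appears in the sequence has $m$ arrivals left, its expected remaining reward is at most $\Lambda\theta^m$.*

Since $D\ge\frac12\sum_j\min\{Tp_j,1\}$, for each fixed $\beta>0$ we have
$$\sum_jp_j^i e^{-\beta Tp_j}\le C_\beta D/T^i\qquad(i=1,2). \tag{3}$$

Let $h(k,t)=w(k+1,t+1)/w(k,t)$. Because $w(k,t)=w(k,t+1)+w(k+1,t+1)$, recursion (2) reads
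$$y_K(k,t)=(1-h(k,t))\,y_K(k,t+1)+h(k,t)\,g(y_K(k+1,t+1))\qquad(k\le K). \tag{4}$$

This is the Bellman equation of a one-type problem. Draw $j$ with probability proportional to $p_j^k(1-p_j)^{t-k}$, and let it arrive in each later period with probability $p_j$. The agent observes only these arrivals and its admissions. All reward from the $(K+1)$-th arrival onward, including the terminal $\Lambda$, is replaced by zero.

Induction shows that $0\le y_K\le\Lambda$, that $Y_K$ is nondecreasing in $K$, and that for $k\le K$,
$$\Lambda w(k,T)\le Y_K(k,t)\le\Lambda\sum_jp_j^k(1-p_j)^{t-k}e^{-p_j(T-t)/\Lambda}. \tag{5}$$
The upper bound uses $g(y)\le\theta y$ and $1-p_j+\theta p_j\le e^{-p_j/\Lambda}$. Combining (3) and (5) gives
$$Y_K(1,t)\le \frac{CD}{T}\ \ (t\le T),\qquad \sum_{k\ge2}\binom{t-1}{k-1}Y_K(k,t)\le\frac{CtD}{T^2}\ \ (t\le T/2). \tag{6}$$
The second bound uses $\Pr(\mathrm{Bin}(t-1,p_j)\ge1)\le tp_j$.

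We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables and $F_i$ does not depend on the $i$-th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. Taking $F=N_t$ and deleting one task gives $\operatorname{Var}N_t\le D_p(t)$.

### A.2 Truncating the Count

**Lemma 5.** *For $K'\ge K\ge 1$ and every $t$, $\ 0\le Y_{K'}(1,t)-Y_K(1,t)\le Ce^{-\gamma K}D/T$.*

*Proof.* By monotonicity we may take $K'\ge T$, so that $K'$ truncates nothing. Let $\varphi$ be optimal in that one-type problem. Put $n=T-t$ and $\kappa=\lceil K/5\rceil$. Let $U_1$ count arrivals in the next $\lfloor n/2\rfloor$ periods, and let $U_2$ count the remaining arrivals.

Modify $\varphi$ so that it always attempts from the $\kappa$-th of the $U_1$ arrivals onward, if that arrival exists. Evaluate the modified rule with cap $K$, and compare it with $\varphi$ given the arrival sequence.

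- If $U_1\ge\kappa$, the rewards agree before the switch. Afterwards the modified rule earns at least $0$, and $\varphi$ earns at most $\Lambda\theta^{U_2}$ in expectation by (H).
- If $U_1<\kappa$, the rules agree. The cap loses at most $\Lambda$, and only if $U_1+U_2\ge K$.

Given type $j$, the variables $U_1,U_2$ are independent binomials. With $z=1+1/(2\Lambda)$, their generating functions give
$$\mathbb E[\mathbf 1\{U_1\ge\kappa\}\theta^{U_2}]\le z^{-\kappa}\,\mathbb E[z^{U_1}\theta^{U_2}]\le z^{-\kappa}e^{-p_jn/(4\Lambda)},$$
$$\Pr(U_1<\kappa,\ U_2>K-\kappa)\le2^\kappa(4/5)^{K-\kappa}\,\mathbb E[2^{-U_1}(5/4)^{U_2}]\le C(0.97)^Ke^{-p_jn/8}.$$
Multiply by $p_j(1-p_j)^{t-1}$, sum over $j$, and apply (3). □

### A.3 Decomposing the Reward of a Label-Blind Policy

Fix deterministic $t_0$ and $K$. A type is *late* if it is first seen after $t_0$. A decision is *counted* if it concerns one of the first $K$ arrivals of a late type that is still inactive.

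A counted decision at count $k$ and period $t$ has *gap* $|S_K(k,t)|/w(k,t)=|1-qy_K(k,t)|$ if it contradicts the sign of the score, and gap $0$ otherwise. Let $\Gamma$ be the sum of the gaps, and define
$$R'=\Lambda\cdot\#\{\text{late types inactive after }T\text{ with at most }K\text{ arrivals}\}-\#\{\text{counted patches}\},$$
$$Z_K(t_0)=\sum_{t=t_0+1}^T w(1,t)\,g(y_K(1,t)).$$

The next lemma is an approximate performance-difference identity. It rests on the Good–Turing principle that the total probability of the types seen $k$ times is concentrated.

**Lemma 6.** *Let $D$ be large, $T/\ell^2\le t_0\le T$ and $K\le\ell^3$. Every label-blind policy satisfies*
$$\mathbb E\,|R'-Z_K(t_0)+\Gamma|\le CD^{2/3}.$$

*Proof.* Write $y=y_K$. Call a type *live* after period $t$ if it is late, inactive, and has $1\le n_j(t)\le K$. Let $P_t$ be the sum of $y(n_j(t),t)$ over live types. Then $P_{t_0}=0$, and $P_T$ is the first term of $R'$.

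Put $\chi(k,t)=g(y(k+1,t+1))-y(k,t+1)$, so that $|\chi|\le\Lambda$. By (4), $y(k,t+1)-y(k,t)=-h(k,t)\chi(k,t)$. Therefore
$$P_{t+1}-P_t-\mathbf 1\{\text{counted patch at }t+1\}+\mathrm{gap}_{t+1}=\xi_{t+1}+\zeta_{t+1}-\sum_{j\text{ live}}(h\chi)(n_j(t),t). \tag{7}$$
The two random terms are defined as follows.

- $\xi_{t+1}$ equals $\chi(k,t)$ if a live type with $n_j(t)=k$ arrives. It equals $g(y(1,t+1))$ if a new type arrives, and is $0$ otherwise.
- $\zeta_{t+1}$ equals $(q-I)\,y(n_j(t+1),t+1)$ on a counted attempt with admission indicator $I$, and is $0$ otherwise.

Let $\mathcal F_t$ contain the pattern, the actions, the attempt outcomes and the policy's randomness through period $t$. The terms $\zeta_{t+1}$ and $\xi_{t+1}-\mathbb E[\xi_{t+1}\mid\mathcal F_t]$ are martingale differences. Both $\xi$ and $\zeta$ are bounded by $\Lambda$, and they vanish except on the first $K+1$ arrivals of each type. The sum of these differences thus has $L^2$ norm at most $C\sqrt{KD}$.

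Next let $\Phi_k$ be the number of types with $n_j(t)=k$, and let $M_k=\sum_jp_j\mathbf 1\{n_j(t)=k\}$. The probability of a pattern is a symmetric function of its block sizes, and the policy is label-blind. So, given $\mathcal F_t$, every seen type with count $k$ arrives next with the same probability $\mathbb E[M_k\mid\mathcal F_t]/\Phi_k$. A new type arrives with probability $\mathbb E[M_0\mid\mathcal F_t]$.

It follows that the conditional mean of the right side of (7) differs from $w(1,t+1)g(y(1,t+1))$ by at most
$$\Lambda\sum_{k=0}^K\big|\mathbb E[F_k\mid\mathcal F_t]\big|,\qquad F_0=M_0-w(1,t+1),\quad F_k=M_k-h(k,t)\Phi_k\ \ (k\ge1).$$

Each $F_k$ has mean zero. Put $a_j=p_j-h(k,t)$ for $k\ge1$, and $a_j=p_j$ for $k=0$. Deleting one task in the Efron–Stein inequality gives
$$\operatorname{Var}F_k\le\sum_ja_j^2\big[k\Pr(n_j(t)=k)+(k+1)\Pr(n_j(t)=k+1)\big].$$

For $k\ge1$, $h(k,t)$ is the mean of $p_j$ under weights proportional to $\Pr(n_j(t)=k)$. Passing from $k$ to $k+1$ multiplies the weights by a multiple of the increasing function $p_j/(1-p_j)$, so it cannot lower this mean. By Jensen's inequality,
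$$h(k,t)^2\sum_j\Pr(n_j(t)=m)\le\sum_jp_j^2\Pr(n_j(t)=m)\qquad(m=k,k+1).$$
Moreover,
$$\sum_jp_j^2\Pr(n_j(t)=m)=\frac{(m+1)(m+2)}{(t+1)(t+2)}\sum_j\Pr(\mathrm{Bin}(t+2,p_j)=m+2)\le\frac{(m+2)^2(D+2)}{t^2}.$$

Thus $\mathbb E|F_k|\le C(k+1)^{3/2}\sqrt D/t$. Summing over $k\le K$ and $t_0\le t<T$ gives at most $CK^{5/2}\ell^2\sqrt D\le CD^{2/3}$. Summing (7) over $t$ now proves the lemma. □

Put $t_*=\lceil T/\ell^2\rceil$, $K_*=\lfloor\ell^3\rfloor$ and $Z_*=Z_{K_*}(t_*)$. Let $\Gamma_*$ be the gap sum for these parameters.

**Lemma 7.** *For large $D$, every label-blind $\pi$ satisfies*
$$\mathbb ER\le Z_*-\mathbb E\Gamma_*+CD/\ell^2\qquad\text{and}\qquad\mathrm{Reg}(\pi,p)\ge\mathbb E\Gamma_*-CD/\ell^2 .$$

*Proof.* By (H) and (3), types seen by period $t_*$ contribute expected reward at most
$$\sum_jt_*p_j\Lambda e^{-p_j(T-t_*)/\Lambda}\le CD/\ell^2.$$
Late types contribute at most $R'$ plus $\Lambda$ for each late type with more than $K_*$ arrivals. Given its number of arrivals, a type's arrival times form a uniform subset of $\{1,\dots,T\}$. So the expected number of such types is at most $D(1-t_*/T)^{K_*}\le C$. Lemma 6 gives the first inequality.

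Now consider the label-blind policy that follows the true score on counted decisions and attempts otherwise. It has $\Gamma_*=0$ and $R\ge R'$, so its expected reward is at least $Z_*-CD^{2/3}$. Equation (1) gives the second inequality. □

### A.4 Extrapolating the Score

In this subsection $D$ is large and $T/(2\ell)\le t\le T$. We assume that $\hat p$ satisfies
$$D_{\hat p}(T)\le D+1,\qquad|D_{\hat p}(u)-D_p(u)|\le3D^{4/5}\quad\text{for all integers }1\le u\le t. \tag{8}$$
Hats denote quantities computed from $\hat p$. By concavity $D_p(t)\ge D/(2\ell)$, so $\hat p$ is not a point mass.

**Lemma 8.** *For integers $t\le u\le T$ and $1\le m\le\ell$,*
$$\Delta(m,u):=|\hat w(m,u)-w(m,u)|\le C\,m!\,(4/u)^mD\,e^{-\gamma\ell t/u}.$$

*Proof.* Write $D_p(z)=\sum_j(1-e^{-\lambda_jz})$ with $\lambda_j=-\log(1-p_j)$. This function is holomorphic for $\operatorname{Re}z>0$ and continuous up to the boundary. On the closed half-plane,
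$$|1-e^{-\lambda z}|\le\min\{2,\lambda|z|\}\le2(2+|z|/T)(1-e^{-\lambda T}).$$
Let $f=D_{\hat p}-D_p$ and $F(z)=f(z)/(2+z/T)$. Then $|F|\le CD$ there.

Take $d=\lfloor\ell/30\rfloor$, nodes $z_i=i\lfloor t/d\rfloor$ for $1\le i\le d$, and the Blaschke product $B(z)=\prod_i(z-z_i)/(z+z_i)$. A direct computation gives
$$\frac1{z_i|B'(z_i)|}=\frac{(d+i)!}{i!\,i!\,(d-i)!}\le9^d .$$
By (8), the residues $r_i=F(z_i)/B'(z_i)$ satisfy $\sum_i|r_i|/z_i\le3d\,9^dD^{4/5}\le CD^{9/10}$.

The function $F/B-\sum_ir_i/(z-z_i)$ is bounded and holomorphic in the half-plane. Its modulus is at most $CD$ on the imaginary axis, and hence everywhere by the maximum principle. Since $|B(z)/(z-z_i)|\le1/z_i$, we obtain
$$|F(z)|\le CD|B(z)|+CD^{9/10}.$$

On the disc $|z-u|\le u/2$,
$$\Big|\frac{z-z_i}{z+z_i}\Big|^2=1-\frac{4z_i\operatorname{Re}z}{|z+z_i|^2}\le1-\frac{8z_i}{25u}.$$
Also $\sum_iz_i\ge td/4$. Therefore $|f|\le CDe^{-\gamma\ell t/u}$ on this disc.

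Up to sign, $\hat w(m,u)-w(m,u)$ is the $m$-th forward difference of $f$ at $u-m$. That difference equals $f^{(m)}(x)$ for some $x\in[u-m,u]$. We have $m\le u/4$, because $u\ge D/(2\ell)$. Cauchy's estimate on the disc of radius $u/4$ about $x$ completes the proof. □

**Lemma 9.** *For $1\le k\le K\le\ell$ with $K$ an integer,*
$$\binom{t-1}{k-1}|\hat S_K(k,t)-S_K(k,t)|\le C\,5^K\frac DTe^{-\gamma\ell t/T}, \tag{9}$$
$$|\hat S_K(1,t)-S_K(1,t)|\le C\frac DT\big(e^{-\gamma\ell t/T}+e^{-\gamma K}\big). \tag{10}$$

*Proof.* Let $E=|\hat Y_K-Y_K|$. By (2), for $k<K$ and $t\le u<T$,
$$E(k,u)\le E(k,u+1)+E(k+1,u+1)+\Delta(k+1,u+1),$$
and $E(K,u)=E(K,u+1)$. Unrolling gives
$$E(k,t)\le\sum_{m=k+1}^K\sum_{u=t+1}^T\binom{u-t-1}{m-k-1}\Delta(m,u)+\Lambda\sum_{m=k}^K\binom{T-t}{m-k}\Delta(m,T).$$
Vandermonde's identity implies
$$\binom{t-1}{k-1}\binom{u-t-1}{m-k-1}\le\frac{u^{m-2}}{(m-2)!},\qquad\binom{t-1}{k-1}\binom{T-t}{m-k}\le\frac{T^{m-1}}{(m-1)!}.$$
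Since $|\hat S_K-S_K|\le\Delta+E$, Lemma 8 bounds the left side of (9) by
$$CK^34^KD\Big[t^{-1}e^{-\gamma\ell}+\sum_{u=t+1}^Tu^{-2}e^{-\gamma\ell t/u}+T^{-1}e^{-\gamma\ell t/T}\Big].$$
For $t\le u\le T$, the condition $\ell t\ge T/2$ gives
$$e^{-\gamma\ell t/u}\le e^{-\gamma\ell t/(2T)}e^{-\gamma T/(4u)}\le C(u/T)^2e^{-\gamma\ell t/(2T)}.$$
Applying this to all three terms proves (9).

For (10), let $\gamma_1$ be the exponent constant in (9), and put $K_1=\min\{K,\lceil\gamma_1\ell t/(4T)\rceil\}$. Then $5^{K_1}\le5e^{\gamma_1\ell t/(2T)}$. Apply (9) with cap $K_1$. By Lemma 5 for $p$ and for $\hat p$, changing the cap from $K_1$ to $K$ moves each score by at most $Ce^{-\gamma K_1}D/T$. □

### A.5 Proof of Theorem 1

DCA patches each type at most $K\le1+\log N_T$ times, so
$$R\ge-N_T(1+\log N_T). \tag{11}$$
Since $\mathbb EN_T^2\le D^2+D$, this settles the case of bounded $D$. Assume that $D$ is large.

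**The good event.** Let $\mathcal E$ be the event that $|N_t-D_p(t)|\le D^{3/4}$ for all $t\le T$. Choose $O(D^{1/4})$ times, including $0$ and $T$, between which $D_p$ rises by at most $D^{3/4}/2$. Chebyshev's inequality at these times and monotonicity give $\Pr(\mathcal E^c)\le CD^{-1/4}$.

On $\mathcal E$ we have $N_T\le2D$, so $L\le2\ell$. Concavity gives $N_{\lceil T/i\rceil}\ge D/i-D^{3/4}$. Thus $i=\lceil\ell/2\rceil$ passes the test in Step 1, and $\ell/2\le L\le2\ell$. The same inequality gives $D^{3/4}\le\eta\le(2D)^{4/5}$. Hence $p$ is always feasible in Step 3, and every chosen $\hat p$ satisfies (8).

**Reduction to gaps.** For each integer $i\in[\ell/2,2\ell]$, apply Lemma 6 to DCA with the deterministic parameters $t_i=\lceil T/i\rceil$ and $K_i=\lceil i^{1/4}\rceil$. Denote its quantities by $R_i',Z_i,\Gamma_i$.

On $\{L=i\}$ every patch is counted, so $R\ge R_i'$. By (6) and Lemma 5,
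$$Z_*-Z_i\le Ct_iD/T+Ce^{-\gamma K_i}D\le CD/\ell .$$
The errors in Lemma 6, summed over $i$, are at most $C\ell D^{2/3}$. By (11) and Hölder's inequality, the negative part of $R$ has expectation at most $CD^{9/10}$ on $\mathcal E^c$. Finally $Z_*\le\Lambda D$. Together these bounds give
$$\mathbb ER\ge Z_*-\mathbb E[\Gamma_L\mathbf 1_{\mathcal E}]-CD/\ell. \tag{12}$$

**Bounding the gaps.** Put $K^+=\lceil(2\ell)^{1/4}\rceil$. A decision in Step 3 has gap at most $|\hat S_K-S_K|/w$. A counted attempt forced by Step 2 has gap at most $Y_{K^+}/w$.

By Lemma 9, on $\mathcal E$ each gap at $(k,t)$ is therefore at most $\psi(k,t)/w(k,t)$, where $\psi$ is deterministic and does not depend on $L$. Namely,
$$\psi(1,t)=C\frac DT\big(e^{-\gamma\ell t/T}+e^{-\gamma\ell^{1/4}}\big),$$
and for $2\le k\le K^+$,
$$\psi(k,t)=\mathbf 1\{t\le T\sqrt{2/\ell}\}\,Y_{K^+}(k,t)+\binom{t-1}{k-1}^{-1}C\,5^{K^+}\frac DTe^{-\gamma\sqrt\ell}.$$
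The last term uses the fact that repeats reach Step 3 only when $t>T/\sqrt{2\ell}$.

The task in period $t$ is the $k$-th of its type with probability $\binom{t-1}{k-1}w(k,t)$. Using (6),
$$\mathbb E[\Gamma_L\mathbf 1_{\mathcal E}]\le\sum_{k,t}\binom{t-1}{k-1}\psi(k,t)\le CD\Big(\frac1\ell+e^{-\gamma\ell^{1/4}}+K^+5^{K^+}e^{-\gamma\sqrt\ell}\Big)\le\frac{CD}\ell .$$

So DCA has expected reward at least $Z_*-CD/\ell$ by (12). By Lemma 7, no label-blind policy has expected reward above $Z_*+CD/\ell^2$. Equation (1) gives the regret bound, and $\mathrm{OPT}(p)\ge D$ gives the ratio. □

### A.6 Proof of Theorem 2

**Lemma 10.** *There are $a\in(0,1]$, $A\ge1$ and $\varepsilon_0>0$, depending only on $(c,q)$, with the following property. For every integer $d\ge6$ there are probability measures $\nu_0,\nu_1$ on $\{a\}\cup\{a+A(1+k^2):0\le k\le d\}$ such that:*

1. *their moments of orders $0,\dots,d$ agree;*
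2. *$\nu_i(\{a\})\ge\varepsilon_0$ and $\nu_i(\{a+A(1+k^2)\})\le C/(1+k^2)$;*
3. *$(1+c)e^{-a}\nu_0(\{a\})\ge1+\varepsilon_0$ and $(1+c)\big(\nu_1(\{a\})+e^{-A/\Lambda}\big)\le1-\varepsilon_0$.*

*Proof.* Put $\beta_k=\binom{2d}{d+k}/\binom{2d}{d}$, and define the signed measure
$$\mu=\sum_{k=-d}^d\frac{(-1)^k\beta_k}{1+k^2}\,(\delta_{1+k^2}-\delta_0).$$
If $P$ is a polynomial of degree at most $d$, then $(P(1+k^2)-P(0))/(1+k^2)$ is a polynomial in $k$ of degree less than $2d$. Its $2d$-th difference vanishes, so $\int P\,d\mu=0$.

Grouping consecutive terms of an alternating sum gives
$$-\mu(\{0\})=1-\beta_1+\tfrac25\beta_2-\tfrac15\beta_3+\cdots\ge\beta_2/5\ge1/10.$$
The positive and negative parts of $\mu$ have equal mass, which lies in $[1,4]$. Normalize the negative part to a probability measure $\mu_0$, and the positive part to $\mu_1$. Then $\alpha:=\mu_0(\{0\})\ge1/40$ and $\mu_1(\{0\})=0$.

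Let $\alpha_*=1/(1+c)$ and $\varepsilon=\frac12\min\{\alpha_*,1-\alpha_*\}$. The probability measures
$$\varepsilon\mu_i+(\alpha_*-\varepsilon\alpha/2)\,\delta_0+(1-\alpha_*-\varepsilon+\varepsilon\alpha/2)\,\delta_1\qquad(i=0,1)$$
have matching moments. Their masses at zero are $\alpha_*+\varepsilon\alpha/2$ and $\alpha_*-\varepsilon\alpha/2$. Push them forward by $x\mapsto a+Ax$, with $a$ small and $A$ large. □

*Proof of Theorem 2.* Limits are taken as $n\to\infty$, uniformly in $T\ge n$. Put $d=\lceil\log n\rceil$, $m=\lceil n/a\rceil$ and $\bar\lambda=a+A(1+d^2)$.

All instances will be supported on $\{0,\dots,m\}$. We may assume that $\pi$ is label-blind. Otherwise, give each new type a uniformly random unused label from this set and run $\pi$. The resulting policy is label-blind, and its regret is the average regret of $\pi$ over relabelings of $p$.

**Two priors.** Under hypothesis $i$, draw $\lambda_1,\dots,\lambda_m$ independently, with
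$$\Pr(\lambda_j=x)=\frac{n\,\nu_i(\{x\})}{mx}$$
on the support of $\nu_i$, and with the remaining probability at $0$. The moments of $\lambda_j$ agree under the two hypotheses through order $d+1$. Put $\lambda_0=T-n$, and let $p_j$ be proportional to $\lambda_j$. If all rates vanish, choose $p$ arbitrarily.

Call the draw *typical* if the measure $n^{-1}\sum_{j\ge1}\lambda_j\delta_{\lambda_j}$ is within $n^{-1/4}$ of $\nu_i$ in total variation norm. The expected distance is at most $(d+2)\sqrt{\bar\lambda/n}$, so the draw is typical with probability $1-o(1)$.

For a typical draw, $Tp_j=\lambda_j(1+O(n^{-1/4}))$. Together with part 2 of Lemma 10, this gives $\gamma n\le D\le2n$.

**Opposite actions.** Let $\tau=d/(50\bar\lambda)=\Theta(1/d)$ and $t_1=\lfloor\tau T/2\rfloor$. Let $W$ be the set of periods in $(t_1/2,t_1]$. For a typical draw and large $n$, all of $W$ lies after $t_*$.

For $t\in W$, type $0$ contributes at most $1/t=o(n/T)$ to $w(1,t)$. Part 2 of Lemma 10 and dominated convergence give $\int e^{-x\tau}d\nu_i(x)\to1$. Hence $w(1,t)=(1+o(1))\,n/T$.

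Apply (5), using $q\Lambda=1+c$. Under hypothesis $0$,
$$qy_{K_*}(1,t)\ge(1+c)e^{-a}\nu_0(\{a\})-o(1).$$
Under hypothesis $1$,
$$qy_{K_*}(1,t)\le(1+c)\big(\nu_1(\{a\})+e^{-A/\Lambda}\big)+o(1).$$
So at a first arrival in $W$, attempting has gap at least $\varepsilon_0/2$ under hypothesis $0$. Patching has gap at least $\varepsilon_0/2$ under hypothesis $1$.

Given a typical draw, the number of first arrivals in $W$ has mean $\Theta(n/d)$ and variance $O(n)$. It is therefore at least $\gamma n/d$ with probability $1-o(1)$.

**Indistinguishability.** Generate the tasks by merging independent Poisson processes with rates $\lambda_j$. With probability $1-o(1)$, the first $t_1$ tasks arrive by time $\tau$.

Given its count on $[0,\tau]$, each process has independent uniform arrival times. It thus suffices to compare the counts, which are mixtures of Poisson laws. For $j\ge1$ their means lie in $[0,d/50]$.

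Expand $e^{-x}x^k/k!$ in powers of $x$. All terms of degree at most $d$ cancel between the hypotheses. So the $\ell_1$ distance between the two count laws of one type is at most
$$2\sum_{v>d}\frac{(d/25)^v}{v!}\le2\sum_{v>d}(e/25)^v=O(n^{-2}).$$
There are $m=O(n)$ independent types, and type $0$ has the same law under both hypotheses. The laws of $(X_1,\dots,X_{t_1})$ are therefore at total variation distance $o(1)$.

**Conclusion.** Let $\mathcal A$ be the event that $\pi$ attempts on at least half of the first arrivals in $W$. Then
$$\Pr\nolimits_0(\mathcal A)+\Pr\nolimits_1(\mathcal A^c)\ge1-o(1).$$
Under one of the hypotheses, with probability at least $1/2-o(1)$, the draw is typical and $\Gamma_*\ge\gamma n/d$. Some typical $p$ therefore has $\mathbb E\Gamma_*\ge\gamma n/d$. By Lemma 7,
$$\mathrm{Reg}(\pi,p)\ge\gamma n/d-Cn/d^2 ,$$
which proves the theorem for large $n$. □

### A.7 Proof of Proposition 4

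A local policy attempts on a first arrival in period $t$ with a probability $\varphi_t$ that does not depend on $p$.

Let $p$ be uniform on $\lceil T/x\rceil$ types, for a constant $x>0$. Then $D=\Theta(T)$, and $w(1,t)$ is bounded below by a positive constant. For $t\le T/2$, (5) gives
$$(1+c)e^{-x}-o(1)\le qy_{K_*}(1,t)\le(1+c)e^{-x/(2\Lambda)}+o(1).$$

For one sufficiently small $x$, every attempt on a first arrival in $(t_*,T/2]$ has gap at least $c/2$. For one sufficiently large $x$, every such patch has gap at least $1/2$.

Over $T/4<t\le T/2$, one of $\sum_t\varphi_t$ and $\sum_t(1-\varphi_t)$ is at least $T/10$. The corresponding instance has $\mathbb E\Gamma_*\ge\gamma T$, and Lemma 7 completes the proof. □
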